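# The Optimal Trade-off Between Additions and Working Memory for Binary and Ternary Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in binary and ternary neural networks multiplies activation vectors by fixed weight matrices. Redundant Segment Reduction (RSR) saves a logarithmic factor in this product by sharing partial sums. Shared sums must be stored, and small devices have little room for them.

We ask how many additions the product needs when only $S$ numbers can be held at a time, and we determine the answer, with its leading constant, for every $S\ge1$. For $n\times n$ matrices with $q\in\{2,3\}$ weight values, the worst-case cost is

$$
(1+o(1))\,\frac{n^2}{\min\left\{S+\frac1{q-1},\ \log_q(n+S),\ 2\log_q n\right\}},
$$

where a halving is also allowed at the cost of one addition. With few registers, fixed column blocks are suboptimal, and a sliding form of RSR attains the optimum. For $\log_q n\le S\le n^{1-\varepsilon}$ we also determine the second-order term: the cost is $n^2/(\log_q n-\log_q\log_q n+O(1))$. A streaming form of RSR attains this with logarithmically many registers. All lower bounds hold for almost every matrix and allow cancellation.

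## 1 Introduction

Networks with weights in $\{0,1\}$ or $\{-1,0,1\}$ are attractive for small devices because their linear layers need only additions and subtractions. Since the weights are fixed after training, many of these additions can be eliminated in advance.

Dehghankar, Erfanian and Asudeh [1] do this with the algorithms RSR and RSR++. They cut the matrix into blocks of $k$ columns and sort the rows of each block into segments of equal rows. At inference time, the activations of a segment are summed once, and the sum serves all $k$ columns. Their bounds are $O(n^2/(\log n-\log\log n))$ for RSR and $O(n^2/\log n)$ for RSR++.

Their space analysis concerns the index, which is read-only. The segmented sums occupy a second resource, writable memory. This leads to our question: *with room for $S$ intermediate values, how many additions can be saved, and is a segmented sum the best use of that room?*

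Earlier results give the order of magnitude. With unlimited memory, about $n^2/(2\log_2 n)$ additions are necessary and sufficient for binary matrices [2, 3]. With $S$ words of memory, $\Omega(n^2/S)$ input reads are necessary [4]. To our knowledge, the leading constant as a function of $S$ was not known.¹

Our starting point is that sorted segments can be consumed one at a time. A segmented sum therefore needs only one register, and after a change of basis it needs none of its own. With this scheduling, RSR is optimal over a wide range of memory sizes, up to a factor $1+O(1/\log n)$. In that range we also separate the two expressions from [1], which coincide inside $O(\cdot)$. With leading constant one, the $\log\log n$ cannot be removed.

Below that range, it pays to let every row choose its own block boundaries. For a binary matrix, **$S$ registers then give a speedup of $S+1$ in the limit, and this is optimal.**

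¹ Appendix A discusses related work and the origins of the ideas we use.

### 1.1 Paper Organization and Summary of Contribution

- Section 2: We define the register model and state the trade-off, together with a version for sparse weights.
- Section 3: We construct an index whose block boundaries vary from row to row.
- Section 4: We give three algorithms, one for each branch of the trade-off. Sliding RSR is the new one. The other two schedule classical constructions within the available memory.
- Section 5: We prove two matching lower bounds. One limits the number of outputs that a single read can serve. The other counts programs according to their segmented sums.

Longer proofs are in Appendix B, and limitations are discussed in Appendix C.

## 2 Preliminaries

### 2.1 Notation

The set of weights is $E=\{0,1\}$ or $E=\{-1,0,1\}$, and $q=|E|$. For $A\in E^{n\times n}$ and $\vec v\in\mathbb R^n$, the goal is to compute $\vec y=\vec v\cdot A$. Row $i$ of $A$ belongs to the input $\vec v[i]$, and column $j$ belongs to the output $\vec y[j]$.

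From now on, **$\log$ has base $q$**, and $\ln$ is the natural logarithm. Asymptotics are for $n\to\infty$ and are uniform in $S$. "Almost all" means a $1-o(1)$ fraction. We put

$$\mu=S+\frac1{q-1}.$$

### 2.2 Problem Formulation

**Definition 2.1 ($S$-Register Program).** An $S$-register program is a fixed sequence of instructions on real registers $r_1,\dots,r_S$, all initially zero. Below, $r$ is a register, and each of $a,b$ is a register or an entry of $\vec v$.

| Instruction | Form | Cost |
|---|---|---|
| Addition | $r\gets\pm a\pm b$ | 1 |
| Halving | $r\gets a/2$ | 1 |
| Move | $r\gets\pm a$ or $r\gets0$ | 0 |
| Output | $\vec y[j]\gets r$, once for each $j$ | 0 |

Additions and halvings are called *operations*. An occurrence of an entry of $\vec v$ as an operand is a *read*.

As usual in time–space trade-offs, the input is read-only and the output is write-only. The program plays the role of the index. It may depend arbitrarily on $A$ and is not counted in $S$. Our algorithms never use halving on binary matrices.

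**Problem 1 (Product with Bounded Memory).** Let $T_S(A)$ be the least cost of an $S$-register program that computes $\vec v\cdot A$ for all $\vec v$. Determine the worst-case *speedup*

$$K_S(n)=\frac{n^2}{\max_{A\in E^{n\times n}}T_S(A)}.$$

The standard product uses one register and shows that $T_S(A)\le n^2$.

### 2.3 Solution Overview

**Theorem 2.2.** *For all $S\ge1$,*

$$K_S(n)=(1+o(1))\min\Big\{S+\frac1{q-1},\ \log(n+S),\ 2\log n\Big\}.$$

*More precisely:*

1. *If $S\le\log n-4\log\log n$, then $K_S(n)=S+\frac1{q-1}+O(1/\log n)$.*
2. *If $\varepsilon\in(0,1)$ is fixed and $S\le n^{1-\varepsilon}$, then $K_S(n)=\min\{S,\ \log n-\log\log n\}+O_\varepsilon(1)$.*
3. *If $S\ge\log n$ and $D=\log\min\{n+S,n^2\}$, then $D-O(\log\log n)\le K_S(n)\le D+O(1)$.*

*The same estimates hold for $n^2/T_S(A)$ for almost all $A\in E^{n\times n}$.*

Thus each of roughly the first $\log n$ registers adds one to the speedup. All further registers up to $n^{1-\varepsilon}$ together add only a constant. Doubling the speedup from that level takes $n^{2-o(1)}$ registers.

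Trained ternary matrices often contain many zeros [5]. For independent weights and few registers, we determine how much these zeros help.

**Theorem 2.3.** *Fix a distribution on $E$ in which $0$ is a most likely value and has probability $p<1$. Draw the entries of $A$ independently from it. If $S\le\log n-4\log\log n$, then with probability $1-o(1)$,*

$$\frac{n^2}{T_S(A)}=S+\frac p{1-p}+O(1/\log n).$$

*This speedup is attained without halving.*

For comparison, consider fixed blocks of $S$ columns in which all-zero rows are skipped. Even if only the additions inside segments are charged, their speedup is $S/(1-p^S)$. Table 1 evaluates both formulas.

| | $S=2$ | $S=4$ | $S=8$ |
|---|---|---|---|
| $p=1/3$ | 2.25 / **2.5** | 4.05 / **4.5** | 8.00 / **8.5** |
| $p=1/2$ | 2.67 / **3** | 4.27 / **5** | 8.03 / **9** |
| $p=0.9$ | 10.53 / **11** | 11.63 / **13** | 14.05 / **17** |

*Table 1: Limiting speedup of fixed blocks, followed by the optimum in bold.*

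## 3 Preprocessing: Index Construction

This section builds the index for $S\le\log n$. At inference time, the registers will hold provisional values of the next $S$ outputs. An input is read again only when its contribution to the next output would otherwise be wrong. The index records when this happens.

### 3.1 Step 1: Column Shuffling

Put the columns of $A$ in uniformly random order, and number the outputs in that order. The order will affect the cost but not the correctness. Extend each row $b_1\cdots b_n$ by setting $b_t=b_n$ for $t>n$.

### 3.2 Step 2: Row Parsing

**Definition 3.1 (Phrase and Pattern).** Split a row $b_1\cdots b_n$ into consecutive *phrases* as follows. The first starts at position 1. If a phrase starts at $s$, the next starts at the least $t\ge s+S$ with $b_t\ne b_{t-1}$, if there is one. The *pattern* of a phrase starting at $t\ge2$ is

$$d=(b_t-b_{t-1},\ b_{t+1}-b_{t-1},\ \dots,\ b_{t+S-1}-b_{t-1}).$$

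A phrase thus consists of $S$ letters followed by all immediate repetitions of the last one, unless the row ends first. Every pattern lies in $\{0,\pm1,\pm2\}^S$ and has $d_1\ne0$.

**Example 3.2.** For $S=2$, the row $0111101111$ has the five nonzero blocks $01\,|\,11\,|\,10\,|\,11\,|\,11$. It has only two phrases, $01111\,|\,01111$. The second has pattern $(-1,0)$. ∎

### 3.3 Step 3: Segmentation

**Definition 3.3 (Sliding Segment).** For $2\le t\le n$, the segment $I(t,d)$ is the set of rows in which a phrase with pattern $d$ starts at position $t$.

The index is the list of nonempty segments, ordered by $t$. A pattern is determined by $S+1$ letters, so there are at most $q^{S+1}$ segments for each $t$.

### 3.4 Complexity Analysis

A row has at most $\lceil n/S\rceil$ phrases, and each pattern takes $O(S)$ time to compute. The phrases are distributed into $nq^{S+1}=O(n^2)$ buckets. Preprocessing therefore takes $O(n^2)$ time.

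In a uniformly random row, a letter is followed by $1/(q-1)$ repetitions on average, so phrases have mean length $\mu$. Shuffling makes every row essentially at least this good.

**Lemma 3.4.** *For every $A\in E^{n\times n}$, the expected number of phrases in each row is at most $n/\mu+O(\log n)$.*

## 4 Inference Time: Vector-to-Matrix Multiplication

### 4.1 Segmented Sum Computation

When all $S$ registers hold provisional outputs, none is free for a segmented sum. We make room by a change of basis.

**Lemma 4.1.** *Let $d\in\{0,\pm1,\pm2\}^S$ with $d_1\ne0$, and let $u=\sum_{i\in I}\vec v[i]$. The update $r_j\gets r_j+d_ju$ for all $j$ can be performed at cost at most $|I|+4S$ with no further register. No halving is needed if $d_1=\pm1$.*

*Proof.* Set $r_1\gets r_1/d_1$, and then $r_j\gets r_j-d_jr_1$ for $j\ge2$. Add the inputs of $I$ to $r_1$. Finally set $r_j\gets r_j+d_jr_1$ for $j\ge2$, and then $r_1\gets d_1r_1$. The net change in $r_j$ is $d_ju$. The changes of basis cost at most $4(S-1)+2$. ∎

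### 4.2 Sliding RSR

**Algorithm 1: Sliding RSR (Inference Time)**

```
Input: vector v, segments I(t,d)
Output: y = v · A
1: for j = 1..S:  r_j ← v · A[:,j]                   ▷ standard product
2: y[1] ← r_1
3: for t = 2..n:
4:     (r_1,…,r_S) ← (r_2,…,r_S,r_S)                 ▷ slide
5:     for each nonempty segment I(t,d):
6:         r ← r + d · (sum of v[i], i ∈ I(t,d))     ▷ Lemma 4.1
7:     y[t] ← r_1
```

For $S=1$, line 4 does nothing.

**Lemma 4.2.** *Algorithm 1 computes $\vec v\cdot A$.*

#### 4.2.1 Complexity Analysis

Line 1 costs at most $nS$. Line 6 costs one addition per phrase and at most $4S$ further operations for each of at most $nq^{S+1}$ segments. Lemma 3.4 bounds the expected total, and some column order does at least as well as the expectation.

**Theorem 4.3.** *For $S\le\log n$ and every $A\in E^{n\times n}$,*

$$T_S(A)\le\frac{n^2}{\mu}+O(n\log n+nSq^S).$$

### 4.3 Streaming RSR

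For larger $S$ we return to the column blocks of [1]. We sort ternary rows directly, without splitting the matrix into two binary ones.

Consider a block of $k$ columns. List $E^k$ in lexicographic order as $w_1,\dots,w_M$, where $M=q^k$, and put $w_{M+1}=0$. Let $u_m$ be the sum of the inputs whose row in the block is $w_m$, and let $z_m=u_1+\dots+u_m$. By summation by parts, the block product is

$$\sum_{m=1}^M u_mw_m=\sum_{m=1}^M z_m(w_m-w_{m+1}).\tag{1}$$

Keep the running sum $z_m$ in one register. After segment $m$, add $z_m(w_m-w_{m+1})$ to $k$ other registers.

#### 4.3.1 Complexity Analysis

Coordinate $j$ of $w_m-w_{m+1}$ is nonzero for at most $q^j$ values of $m$, and its absolute value is at most 2. The updates therefore cost at most $2\sum_{j\le k}q^j\le4q^k$ additions. The running sum costs at most $n$.

For $S\ge2$, take $k=\min\{S-1,\lfloor\log n-\log\log n\rfloor\}$. The total cost is at most

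$$\lceil n/k\rceil(n+4q^k)\le\frac{n^2}{k}\big(1+O(1/\log n)\big).$$

Together with $K_1(n)\ge1$, this gives the following.

**Theorem 4.4.** *For all $S\ge1$, $\ K_S(n)\ge\min\{S,\ \log n-\log\log n\}-O(1)$.*

### 4.4 Paired RSR

With superlinear memory, a segment can be consumed two inputs at a time. This is the idea behind Nechiporuk's factor of two [2], applied here to bands of rows that fit in memory. For $S\ge2n+2$, set

$$g=\Big\lfloor\min\{\sqrt S,\ n/\log^2n\}\Big\rfloor,\qquad k=\lfloor\log(g/\log n)\rfloor.$$

Use $n$ registers to accumulate the outputs and one for the running sum. Process the rows in bands of at most $g$. For each band, store the sums of all pairs of its inputs, using at most $g^2/2\le S/2$ registers. Then apply (1) to every $k$-column block of the band. A segment with $m$ rows now enters the running sum in $\lceil m/2\rceil$ additions.

#### 4.4.1 Complexity Analysis

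One block of one band costs at most $g/2+5q^k$. The total is at most

$$\Big\lceil\frac ng\Big\rceil\Big(\frac{g^2}2+\Big\lceil\frac nk\Big\rceil\Big(\frac g2+5q^k\Big)\Big)\le\frac{n^2}{2k}\big(1+O(1/\log n)\big).$$

**Theorem 4.5.** *For $S\ge2n+2$,*

$$K_S(n)\ge\min\{\log S-2\log\log n,\ \ 2\log n-6\log\log n\}-O(1).$$

## 5 Lower Bounds

Both bounds allow any output order, any recomputation, and any cancellation.

### 5.1 Counting Reads

Between two reads of an input, its influence on the outputs passes through $S$ numbers. The corresponding stretch of its row therefore lies in a subspace of dimension at most $S$, and this subspace is the same for every row. Only $S$ letters of the stretch are free. Each of the others must take a forced value.

**Theorem 5.1.** *Let the entries of $A$ be independent, with each value in $E$ having probability at most $p<1$. With probability at least $1-e^{-n}$,*

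$$T_S(A)\ge\frac{n^2}{S+p/(1-p)}-O\big(\sqrt S\,n^{9/5}\big).$$

*The bound still holds if $r\gets\alpha a+\beta b$ is allowed at unit cost for arbitrary real constants $\alpha,\beta$.*

### 5.2 Counting Programs

Every program can be decomposed into sums in which the order of the inputs does not matter. Long sums lose information because their terms commute. Short sums spend many operations on combining registers, and these operations offer few choices when $S$ is small. The parameter $\theta$ below balances the two effects.

**Lemma 5.2.** *There is a constant $c$ such that, for large $n$, $S\le2n^2$, $T\le n^2$ and $1\le\theta\le\ln n$, the $S$-register programs of cost at most $T$ compute at most*

$$n^{cn}\max\{cSe^{8\theta},\ n/\theta\}^{T}$$

*different $n\times n$ matrices.*

Write $Q$ for this maximum, and take $T=\lfloor(n^2-(c+1)n\log n)/\log Q\rfloor$. At most an $n^{-n}$ fraction of the $q^{n^2}$ matrices have cost at most $T$. All others have speedup at most $\log Q+o(1)$.

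With $\theta=1$ we get $\log Q=\log(n+S)+O(1)$. Registers beyond $n^2+1$ are never needed, since a program of cost at most $n^2$ can give each operation its own register and use one more for outputs.

If $S\le n^{1-\varepsilon}$, take $\theta=(\varepsilon/16)\ln n$. Then $cSe^{8\theta}\le cn^{1-\varepsilon/2}$, so $Q=n/\theta$ for large $n$. We have proved the following.

**Theorem 5.3.** *Almost all $A$ satisfy $n^2/T_S(A)\le\log\min\{n+S,n^2\}+O(1)$. If $S\le n^{1-\varepsilon}$, almost all $A$ satisfy*

$$n^2/T_S(A)\le\log n-\log\log n+O_\varepsilon(1).$$

### 5.3 Proof of the Trade-off

*Proof of Theorem 2.2.* In part 1, the error term of Theorem 4.3 is $O(n^2/\log^3n)$. So is that of Theorem 5.1, applied with $p=1/q$. Since $\mu=O(\log n)$, a cost of $n^2/\mu+O(n^2/\log^3n)$ corresponds to a speedup of $\mu+O(1/\log n)$.

Part 2 follows from Theorems 4.4 and 5.3, together with Theorem 5.1 when $S\le\log n$. Part 3 follows from Theorem 5.3, together with Theorem 4.4 when $S<2n+2$ and Theorem 4.5 otherwise.

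The algorithms apply to all matrices and the lower bounds to almost all. Hence the estimates hold both in the worst case and for almost all $A$. The opening formula follows by using part 1 up to $S=\log n-4\log\log n$, part 2 up to $S=\log n$, and part 3 afterwards. ∎

## 6 Conclusion

We determined the asymptotic cost of a binary or ternary vector-matrix product for every amount of working memory. Segmented sums attain the optimum throughout: with sliding boundaries when registers are scarce, with fixed blocks in the middle range, and with paired inputs when memory is superlinear. In the middle range, about $\log n$ registers do as well as $n^{1-\varepsilon}$, up to a relative error of $O_\varepsilon(1/\log n)$.

# APPENDIX

## A Related Work

**Unlimited memory.** The logarithmic saving from blocking goes back to Lupanov [6]. It also underlies the Four Russians method [7] and the mailman algorithm [8]. Nechiporuk [2] improved the leading constant to $1/2$, and Pippenger [3] treated general bounded integer entries. See [9] for a survey. The endpoint $2\log n$ of our trade-off is theirs, and we do not claim the constructions underlying Sections 4.3 and 4.4 as new. Among the successors of RSR, RSR-core [10] provides an optimized implementation, and SSR [5] skips all-zero rows of a block. Both use fixed blocks.

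**Bounded memory.** Abrahamson [4] proved the order-of-magnitude trade-off between reads and space for matrix-vector products. Beame, Kornerup and Whitmeyer [11] extended it to quantum algorithms. These results allow general computations over finite domains but do not determine the constant. Theorem 5.1 determines it for linear programs, including the term $p/(1-p)$.

The closest predecessor of Lemma 5.2 is due to Christofides [12]. He used the commutation of row operations to show that almost every matrix in $\mathrm{GL}(n,q)$ needs $n^2/(\log_q n+O(1))$ of them. This is an in-place analogue of our first bound in Theorem 5.3 at $S=n$. He notes that his method does not match the second-order term of the known algorithm. Our count covers every memory size and obtains the matching second-order term for $S\le n^{1-\varepsilon}$. It does not settle that term in his model. A sharp second-order term is known for the different problem of assembling words by concatenation [13], and bounded-width circuits for Boolean functions are studied in [14].

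**Recoding.** Our phrases combine the sliding windows of addition chains [15] with Booth's idea of paying for changes between digits [16]. Sliding windows of width $S$ are well known to have density $1/(S+1)$ in a random binary string. Our contribution is to realize this density for all rows of an arbitrary matrix at once, in exactly $S$ registers, and to prove that no program improves on it.

## B Proofs

### B.1 Proof of Lemma 3.4

We first need a sampling estimate. Arrange $N$ letters in uniformly random order, where $a\in E$ occurs $N_a$ times. Write $x_+=\max\{x,0\}$. The probability that $j+1$ specified positions carry the same letter is at least

$$
\sum_{a\in E}\Big(\frac{(N_a-j)_+}{N}\Big)^{j+1}
\ge q^{-j}\Big(1-\frac{qj}N\Big)_+^{j+1}
\ge q^{-j}\Big(1-\frac{qj(j+1)}N\Big).\tag{2}
$$

The two inequalities use convexity and Bernoulli's inequality.

If $S=1$, a phrase starts at $t\ge2$ exactly when $b_t\ne b_{t-1}$. By (2), this has probability at most $1-1/q+2/n=1/\mu+2/n$. The lemma follows in this case.

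Let $S\ge2$. Whether a phrase starts at $t$ depends only on $b_1,\dots,b_t$. Condition on a prefix for which one does, and suppose that $N=n-t\ge2S$. The length $L$ of this phrase is at least $S$. For $1\le j\le N-S+1$, we have $L\ge S+j$ exactly when

$$b_{t+S-1}=\dots=b_{t+S+j-1}.$$

These positions all come after $t$, so (2) bounds the conditional probability from below. For $j>N-S+1$, the right side of (2) is negative, so the bound remains valid. Summing over $j\ge1$ gives

$$\mathbb E[L\mid b_1,\dots,b_t]\ge\mu-\frac{c_0}{N},\qquad c_0=\sum_{j\ge1}q^{1-j}j(j+1)=O(1).$$

Let $P_t$ be the probability that a phrase starts at $t$. The phrase lengths sum to $n$, so

$$n\ge\sum_{t\le n-2S}P_t\Big(\mu-\frac{c_0}{n-t}\Big)\ge\mu\sum_{t\le n-2S}P_t-O(\log n).$$

At most two phrases start in the last $2S$ positions, which completes the proof. ∎

### B.2 Proof of Lemma 4.2

Fix a row $b=A[i,:]$. We claim that when $\vec y[t]$ is written, the coefficient of $\vec v[i]$ in $r_j$ is

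$$b_{\min\{t+j-1,\ s+S-1\}},\tag{3}$$

where $s$ is the start of the phrase containing $t$.

Line 1 establishes the claim for $t=1$. Suppose it holds at $t-1$, with phrase start $s$. After line 4, the coefficients are given by (3) with the same $s$. For $j<S$ this follows from the shift. For $j=S$, the minimum equals $s+S-1$ at both times.

If no phrase of this row starts at $t$, line 6 leaves these coefficients unchanged. If one does, then $t\ge s+S$, and all $S$ coefficients equal $b_{s+S-1}=b_{t-1}$. Adding the pattern changes them to $b_t,\dots,b_{t+S-1}$, which is (3) for the new phrase.

The row is constant from position $s+S-1$ to the end of the phrase. So (3) equals $b_t$ when $j=1$, and every output is correct. ∎

### B.3 Proof of Theorem 5.1

Put $\mu_p=S+p/(1-p)$, $\ell=\lfloor n^{1/5}\rfloor$ and $m=\lfloor n/\ell\rfloor$. Divide $\{1,\dots,m\ell\}$ into $m$ consecutive *chunks* of length $\ell$.

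*From cost to reads.* Take a program of cost $T$, and repeatedly delete instructions whose result is unused. Suppose that $B$ instructions with two operands and $U$ non-output instructions with one operand remain. Each of their results is used by an output or as a register operand. So at least $B+U-n$ of the $2B+U$ operands are registers. The number $R$ of reads therefore satisfies

$$R\le B+n\le T+n.\tag{4}$$

*Schemes.* A *scheme* consists of an ordering of the columns and, for each interval $J$ contained in a chunk, a set $C_J\subseteq E^J$ of *admissible* words. We require:

- (a) $C_J=V_J\cap E^J$ for some subspace $V_J\subseteq\mathbb R^J$ of dimension at most $S$ on which the first coordinate is not identically zero.
- (b) The restriction of an admissible word to a subinterval is admissible.

By (a), every word of length one is admissible. Also $C_J=\operatorname{span}(C_J)\cap E^J$, so $C_J$ is determined by a list of $S$ of its members. There are at most $n\ell$ intervals. The number of schemes is thus at most

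$$n!\,q^{n\ell^2S}=\exp\big(O(n\ell^2S)\big).\tag{5}$$

For a scheme, a row $i$ and a chunk $h$, let $X_{i,h}$ be the least number of admissible words into which that chunk of the reordered row can be split.

*Every program gives a scheme.* Order the columns by output time. When all input operands are replaced by zero, the instructions between outputs $t-1$ and $t$ act on the registers by a linear map $M_t$. Output $t$ applies a coordinate functional $f_t$ to the registers. For $J=[s,t]$, define

$$V_J=\big\{\big(f_s(x),\ f_{s+1}(M_{s+1}x),\ \dots,\ f_t(M_t\cdots M_{s+1}x)\big):x\in\mathbb R^S\big\}.$$

The sets $C_J=V_J\cap E^J$ satisfy (a) and (b).

Suppose that $\vec v[i]$ is not read between outputs $s$ and $t$. Running the program on the $i$-th unit vector shows that row $i$ is admissible on $[s,t]$. Cutting each chunk of each row wherever its input is read, we obtain

$$R\ge\sum_{i,h}X_{i,h}-nm.\tag{6}$$

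*One fixed scheme.* Now fix a scheme before drawing $A$. By (b), $X_{i,h}$ is attained by repeatedly taking the longest admissible prefix. Whether this greedy procedure starts a word at $s$ depends only on the letters up to and including $s$. Condition on those letters.

Consider an interval $J$ of length $j$ that starts at $s$. Call a position *free* if its coordinate functional on $V_J$ is not a linear combination of the earlier ones. At most $S$ positions are free, and $s$ is one of them by (a). So at least $j-S$ positions after $s$ are not free. In an admissible word, the letter at such a position is determined by the preceding letters.

For $j\ge S$, the conditional probability that the row is admissible on $J$ is therefore at most $p^{j-S}$. Hence the greedy word starting at $s$ has conditional expected length at most

$$S+\sum_{j\ge1}p^j=\mu_p.$$

The lengths in a chunk sum to $\ell$. Summing over the possible starts gives $\ell\le\mu_p\,\mathbb E X_{i,h}$.

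*All schemes.* For a fixed scheme, the $nm$ variables $X_{i,h}$ are independent and lie in $[0,\ell]$. Hoeffding's inequality gives

$$\Pr\Big[\sum_{i,h}X_{i,h}\le\frac{nm\ell}{\mu_p}-\lambda\Big]\le\exp\Big(-\frac{2\lambda^2}{n^2\ell}\Big).$$

Take $\lambda=c_1(n\ell)^{3/2}\sqrt S$ for a large constant $c_1$. By (5), with probability at least $1-e^{-n}$ this event occurs for no scheme. In that case (4) and (6) show that every program for $A$ has

$$T\ge\frac{nm\ell}{\mu_p}-\lambda-nm-n=\frac{n^2}{\mu_p}-O\big(\sqrt S\,n^{9/5}\big).$$

We used only that instructions are linear and have at most two operands, so arbitrary real coefficients are allowed. ∎

### B.4 Proof of Lemma 5.2

We describe a program by a diagram that forgets the order within sums, and then count diagrams.

*Decomposition into sums.* Trace every operand and output back through the moves. It is then the constant zero, a signed input, or the signed result of an earlier operation. Repeatedly replace operations that have a constant-zero operand by moves, and delete unused instructions. This increases neither the cost nor the number of registers.

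Call an operation a *junction* if it is a halving, supplies an output, or is used as an operand at least twice. Every other operation is an addition used exactly once. The operations therefore split into trees, one ending at each junction. The value of a junction $g$ is $\lambda_g\in\{1,\frac12\}$ times a signed sum of the leaves of its tree. Each leaf is an input or an earlier junction.

Suppose there are $G$ junctions, $H$ halvings, $R$ input leaves and $F$ junction leaves, with leaves counted by occurrence. A tree with $l$ leaves contains $l-1$ additions, so

$$T\ge R+F-G+H.$$

A junction that supplies no output contributes at least two to $F+H$. Hence $F+H\ge2(G-n)$. With $Z=T+2n-R$, these inequalities give

$$G\le Z,\qquad F-G+n\le Z.\tag{7}$$

Also $Z\ge1$, since $G=0$ forces $R=0$.

*Levels.* Number the operations by time. The *lifetime* $[\alpha_g,\omega_g]$ of a junction begins at the first operation in its tree. It ends at the last operation that uses $g$, or at $g$ itself if there is none.

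For any time $\tau$, at most $S$ junctions satisfy $\alpha_g<\tau\le\omega_g$. Indeed, the tree of such a junction contains an operation performed before $\tau$ whose result is used at or after $\tau$. Just before operation $\tau$, that result must occupy a register. Different trees need different registers.

Sort the junctions by $\alpha_g$, and divide them into consecutive groups of $S$, the last possibly smaller. Let $\tau_e$ be the least $\alpha_g$ in group $e$, and put $\tau_{e+1}=\infty$ for the last group. *Level $e$* is the set of junctions whose lifetime meets $[\tau_e,\tau_{e+1})$.

Level 1 is group 1. Each later level consists of its group and at most $S$ earlier junctions. So each level has at most $2S$ members, and the level sizes sum to some $N\le2G\le2Z$. Each junction belongs to consecutive levels. If $h$ is a leaf of the tree of $g$, the operation consuming that leaf lies in both lifetimes, so $g$ and $h$ share a level.

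*The diagram.* Create a vertex $(g,e)$, marked with $\lambda_g$, for each junction $g$ in each level $e$. Then:

- Join consecutive copies of a junction by a *link*.
- For each junction leaf $\pm h$ of $g$, draw a signed arrow from $h$ to $g$ within a shared level.
- Attach each signed input leaf of $g$ to one copy of $g$.
- Record each output as zero, a signed input, or a signed vertex.

Contracting the links recovers all the sums, so the diagram determines the matrix.

The links and arrows form a multigraph with $N$ vertices and $N-G+F$ edges. Every component contains an output vertex, so there are at most $n$ components. By (7), a spanning forest omits at most $F-G+n\le Z$ edges.

Seen from one endpoint, an edge has one of six *types*: a link to the previous or next level, or an arrow with one of two directions and one of two signs. Given the level of that endpoint, the type determines the level of the other.

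*Counting diagrams.* Fix $R$, and hence $Z$. Root each tree of a spanning forest, and number the vertices in depth-first order. The diagram is specified by the following data.

1. The shape of the ordered forest, the marks $\lambda_g$, and the types of the forest edges. There are at most $4^N$ ordered forests on $N\le2Z$ vertices, so this gives $2^{O(Z)}$ choices.
2. The levels of the at most $n$ roots, and the $n$ outputs. This gives $n^{O(n)}$ choices. The level of every vertex is now known.
3. The at most $Z$ remaining edges, each listed at one endpoint. Their numbers at the vertices and their types give $2^{O(Z)}$ choices. Each other endpoint lies in a known level, giving at most $(2S)^Z$ further choices.
4. The input leaves. These form a multiset of size $R$ from at most $4nZ$ triples consisting of a sign, an input and a vertex.

The number of multisets in item 4 is at most the coefficient of $x^R$ in $(1-x)^{-4nZ}$. Take $x=\theta/n\le1/2$ and use $(1-x)^{-1}\le e^{2x}$. The coefficient is at most

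$$x^{-R}(1-x)^{-4nZ}\le(n/\theta)^R\,e^{8\theta Z}.$$

Since $R+Z=T+2n$, for some constant $c_2$ the number of diagrams with this $R$ is at most

$$n^{O(n)}\big(c_2Se^{8\theta}\big)^Z(n/\theta)^R\le n^{O(n)}\max\{c_2Se^{8\theta},\ n/\theta\}^{T+2n}.$$

The maximum is $n^{O(1)}$, and $R$ has $O(n^2)$ possible values. The extra exponent $2n$ and the sum over $R$ are therefore absorbed into the factor $n^{O(n)}$. ∎

### B.5 Proof of Theorem 2.3

Again put $\mu_p=S+p/(1-p)$. Theorem 5.1 gives the lower bound on the cost.

For the upper bound, keep the original column order and pad the rows with zeros. After a phrase starting at $s$, start the next at the least $t\ge s+S$ with $b_t\ne0$. Give it the pattern $(b_t,\dots,b_{t+S-1})$. In line 4 of Algorithm 1, clear $r_S$ after the shift.

The induction of Section B.2 now shows that the coefficient of $\vec v[i]$ in $r_j$ is $b_{t+j-1}$ if $t+j-1\le s+S-1$, and zero otherwise. The row is zero from position $s+S$ to the end of the phrase, so the outputs are correct. Every pattern starts with $\pm1$, so no halving occurs.

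To count phrases, imagine the row continued by independent letters. This does not change the starts in $[1,n]$. Given the letters up to its start, a phrase has expected length $\mu_p$. All phrases starting in $[1,n]$ end before the first nonzero letter at or after position $n+S$. Their expected total length is thus at most $n+\mu_p$, and their expected number is at most $n/\mu_p+1$.

The rows are independent and each has at most $n$ phrases, so the total number of phrases has variance at most $n^3$. By Chebyshev's inequality, the total is at most $n^2/\mu_p+n+n^{7/4}$ with probability $1-o(1)$. The remaining cost is $O(nSq^S)$, as in Section 4.2.1. Both bounds are therefore $n^2/\mu_p+O(n^2/\log^3n)$, and the theorem follows. ∎

## C Discussion

### C.1 Advantages

- Sliding RSR applies to every binary or ternary matrix, needs no retraining, and takes $O(n^2)$ preprocessing time.
- On binary matrices, Streaming RSR uses the permutation and segmentation lists of [1] unchanged. It replaces their array of $2^k$ segmented sums by one running sum.

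### C.2 Limitations

- The results are asymptotic operation counts, and we report no experiments. Index access is not charged. For small $S$, the sliding index is larger than the bit-packed matrix.
- Arithmetic is exact. The algorithms use cancellation, so their floating-point error would need a separate analysis.
- The model does not cover packing several low-precision activations into one word. Theorem 5.3 also does not cover arbitrary real multipliers.
- An output vector that can be updated counts as $n$ registers. For $S\ge n^{1-o(1)}$, we determine the speedup only to within $O(\log\log n)$, and the second-order term there remains open.
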